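\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Step}[1]{\par\medskip\noindent\textbf{#1}\quad}
\def\P{\mathrm{pr}}
\def\bR{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cI{\mathcal{I}}
\def\FDR{\mathrm{FDR}}
\def\FDP{\mathrm{FDP}}
\def\cov{\mathrm{Cov}}
\def\var{\mathrm{Var}}
\def\1{\mathbb{I}}

\title{A Short Proof of False Discovery Rate Control for\\
Model-Agnostic Selection via Smoothed Tail Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

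\begin{document}
\maketitle

\begin{abstract}
Many variable selection rules estimate their number of false discoveries by counting large negative statistics. Wen, Ren and Zou established asymptotic control of the false discovery rate (FDR) for one such rule, Model-Agnostic Selection with agent-X importance (MAS). Their proof combines a coupling of the sample splits, truncation arguments, univariate and bivariate moderate deviation theorems, and a bound on the location of the threshold. This note gives a short proof that needs none of these. We smooth the number of null exceedances with the logistic function, so that its derivatives are bounded in terms of the count itself. One elementary interpolation inequality then reduces the problem to Chebyshev's inequality for independent variables. The argument also weakens the hypotheses: three moments suffice, the dimension $p$ may grow with the sample size $n$ at any rate with $\log p=o(n^{1/5})$, and no upper bound on the number of signals is needed.

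\medskip\noindent\textbf{Keywords:} Gaussian interpolation, Logistic smoothing, Multiple testing, Sample splitting
\end{abstract}

\section{Introduction}\label{sec:intro}

A list of covariates selected by a machine learning model is more useful when it comes with a bound on its false discovery rate (FDR)~\cite{BH}. Suppose that each covariate $j\in[p]=\{1,\ldots,p\}$ receives a statistic $W_j$, which is roughly symmetric about zero for an unimportant covariate and tends to be positive otherwise. The number of statistics below $-t$ then estimates the number of false discoveries above $t$. Since $t$ is chosen from the data, the two null counts must be compared at a random point, which may lie far in the tail.

Barber and Cand\`es~\cite{BC} and Cand\`es et al.~\cite{CFJL} made this comparison in finite samples for knockoff statistics, whose null signs are independent fair coins. Zhang~\cite{Zhang} showed that symmetric marginals and zero correlations are not an adequate substitute. Asymptotic guarantees under weak dependence were obtained by Du et al.~\cite{Du} and Dai et al.~\cite{Dai1,Dai2} for data splitting. Fan et al.~\cite{Fan} organized such arguments into three tasks: prove that the null tail probabilities are symmetric up to a small relative error, prove that the null counts concentrate, and locate the threshold in the range where both statements hold.

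Recently, Wen, Ren and Zou~\cite{WRZ} introduced Model-Agnostic Selection with agent-X importance (MAS). Their main result, Theorem~1 of~\cite{WRZ}, states that MAS controls the FDR asymptotically. Their proof, the only earlier one known to us, carries out the three tasks above and has three costly parts. First, the balanced splits are coupled with independent Bernoulli labels, and the error is bounded by truncation and Bernstein's inequality. Second, the mean and variance of the null counts are obtained from univariate and bivariate Cram\'er-type moderate deviation theorems quoted from~\cite{Dai2}. Third, the threshold is shown to lie below a deterministic level, which requires further tail estimates for the non-null statistics.

\subsection{Main ideas and contributions}

We prove the theorem of~\cite{WRZ}, under weaker conditions, without approximating the tail probability of any individual statistic. The proof has three ingredients.

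\begin{itemize}
\item[1.] \emph{Conditioning on the splits}. Given the splits, the leading term of the vector of statistics is already a sum of independent random vectors. Its covariance is found by counting overlaps, so no coupling is needed.

\item[2.] \emph{Smoothed tail counts}. We replace each indicator in a null count by a logistic function. A relative deviation of this count from its Gaussian mean is detected by a smooth test function with the same derivative bounds at every threshold. An ordinary additive comparison with independent Gaussian variables therefore replaces both moderate deviation theorems.

\item[3.] \emph{An additive offset}. We add the number $q$ of strong signals to both null counts. Their ratio then tends to one uniformly over the whole real line, so the threshold need not be located. The offset is harmless because, with probability tending to one, all $q$ strong signals are selected before any null.
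\end{itemize}

The tools have earlier sources. The comparison inequality is the standard Slepian--Stein interpolation, for which see R\"ollin~\cite{Rollin} and Chernozhukov et al.~\cite{CCK}; we include its short proof. Our test function is modeled on the smooth function of a soft maximum used in~\cite{CCK}. Bao et al.~\cite{Bao} used a logistic smoothing of the empirical distribution function to study order statistics of random eigenvectors. The passage from a grid of thresholds to all thresholds is customary in FDR theory; see Liu~\cite{Liu} and~\cite{Du,WRZ}. Our contribution is the combination described above. Beyond elementary probability, it quotes only the inequalities of Hoeffding and Nemirovski, and it uses no result of~\cite{WRZ}.

Section~\ref{sec:mas} recalls the procedure. Section~\ref{sec:theory} states the theorem and the two facts behind it, and Section~\ref{sec:conc} concludes. Complete proofs are in Appendix~\ref{app:proofs}.

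\section{The MAS Procedure}\label{sec:mas}

Everything in this section is due to~\cite{WRZ}.

\subsection{Importance measures and their estimates}

Let $Z_1,\ldots,Z_n$ be independent copies of $Z=(Y,X)\sim P_Z$, with $X\in\bR^p$. Write $V(f,P)$ for the prediction error of a function $f$ under a law $P$, and let $f^*$ minimize $V(\cdot,P_Z)$ over a given class. Let $Z^j$ be $Z$ with $X_j$ replaced by an agent variable, such as a constant. Any randomness in the agents is regarded as part of $Z$. The importance of the $j$th covariate is
\[
\psi_j=V(f^*,P_{Z^j})-V(f^*,P_Z),
\]
and the null set is $\cH_0=\{j:\psi_j=0\}$, of size $p_0$.

The index set $[n]$ is divided into a fixed number $K$ of folds $\cI_1,\ldots,\cI_K$, and $\hat f_k$ is fitted on the observations outside $\cI_k$. Independently for each pair $(j,k)$, the fold $\cI_k$ is split uniformly at random into halves $\cI_{k,0}^j$ and $\cI_{k,1}^j$, whose sizes differ by at most one. The folds and halves are independent of the data, and we denote by $\cB$ the $\sigma$-field they generate. With $P_{Z,\cI}$ the empirical law of $(Z_i)_{i\in\cI}$, the estimate of $\psi_j$ is
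\[
\hat\psi_j=\frac1K\sum_{k\in[K]}\big\{V(\hat f_k,P_{Z^j,\cI_{k,1}^j})-V(\hat f_k,P_{Z,\cI_{k,0}^j})\big\}.
\]

\subsection{Selection rule}

Each estimate is multiplied by a weight $\hat\beta_j$. The default is $\hat\beta_j=K^{-1}\sum_k V(\hat f_k,P_{Z^j,\cI_k})$, but any weights satisfying Assumption~\ref{a:beta} below are allowed. A common positive factor does not affect the selection, so we work with $W_j=\sqrt n\,\hat\beta_j\hat\psi_j/2$. At level $\alpha$, MAS selects $\cA=\{j:W_j\ge L\}$, where
\begin{equation}\label{eq:L}
L=\inf\left\{t>0:\frac{\#\{j\in[p]:W_j\le-t\}}{1\vee\#\{j\in[p]:W_j\ge t\}}\le\alpha\right\}.
\end{equation}
The false discovery proportion is $\FDP_\cA=|\cA\cap\cH_0|/(1\vee|\cA|)$, and $\FDR_\cA=E(\FDP_\cA)$.

\section{Theoretical Results}\label{sec:theory}

Limits are taken as $n,p\to\infty$. The letter $C$ denotes positive constants that do not depend on $n$, $p$, the indices or the threshold, and $C_\epsilon$ may also depend on $\epsilon$. For a vector, matrix or array, $\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|_1$ is the sum of the absolute entries. The array of all $k$th partial derivatives of $f$ is $\nabla^kf$.

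\subsection{FDR control}

Let $\nu_0(Z)$ and $\nu_j(Z)$ be the influence functions of $P\mapsto V(f^*,P)$ at $P_Z$ and $P_{Z^j}$, evaluated at $Z$ and $Z^j$ respectively. From their definition we use only that they have mean zero. Put $\sigma_j^2=E\{\nu_j^2(Z)+\nu_0^2(Z)\}/2$ and $\cI_a^j=\bigcup_k\cI_{k,a}^j$ for $a\in\{0,1\}$.

\begin{assumption}[Linear expansion]\label{a:lin}
For all $j\in[p]$, we have $\psi_j\ge0$ and
\[
\sqrt n(\hat\psi_j-\psi_j)=\frac2{\sqrt n}\Big\{\sum_{i\in\cI_1^j}\nu_j(Z_i)-\sum_{i\in\cI_0^j}\nu_0(Z_i)\Big\}+R_{n,j},
\]
where $\max_j|R_{n,j}|=O_p(\vartheta_p)$ and $\vartheta_p\sqrt{\log p}\to0$.
\end{assumption}

\begin{assumption}[Moments]\label{a:mom}
We have $1/C\le\sigma_j\le C$ for all $j\in[p]$, and $E\max_{0\le j\le p}|\nu_j(Z)|^3\le C$.
\end{assumption}

\begin{assumption}[Dependence]\label{a:dep}
Let $\rho_n$ be the maximum of $|\cov\{\nu_j(Z)-\nu_0(Z),\nu_\ell(Z)-\nu_0(Z)\}|$ over distinct $j,\ell\in\cH_0$. Then $\rho_n(\log p_0)^2\to0$.
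\end{assumption}

\begin{assumption}[Signal]\label{a:sig}
We have $p_0\to\infty$, and there is a set $\cH_{1*}\subset[p]$ of size $q\to\infty$ such that $\min_{j\in\cH_{1*}}(\psi_j/\sigma_j)\sqrt{n/\log p}\to\infty$.
\end{assumption}

\begin{assumption}[Weights]\label{a:beta}
There are nonrandom $\beta_j\in[1/C,C]$ with $\max_j|\hat\beta_j-\beta_j|=O_p(\kappa_p)$, where $\kappa_p\log p\to0$.
\end{assumption}

Each assumption follows from the one with the same number in~\cite{WRZ}. As in the proofs there, the moment bound is read as uniform in $n,p$, and the divergence of the strong signals as uniform in $j$. Assumptions~\ref{a:lin} and~\ref{a:beta} are unchanged. The original Assumption~\ref{a:mom} asks for a moment of order $\theta>4$, and the original Assumption~\ref{a:dep} asks for $\rho_n\le C(\log p_0)^{-\gamma}$ with $\gamma>2$. The original Assumption~\ref{a:sig}, in which $q$ is called $p_{1*}$, also requires $(q\log p_0)\vee(p-p_0)=o(p_0^\eta\sqrt{\log p_0})$ for some $\eta>0$. Of this requirement we keep only its consequence $p_0\to\infty$.

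\begin{theorem}\label{thm:fdr}
Let Assumptions~\ref{a:lin}--\ref{a:beta} hold, and let $(\log p)^5=o(n)$. For every $\alpha\in(0,1)$, the MAS selection satisfies $\FDP_\cA\le\alpha+o_p(1)$ and $\limsup_{n,p\to\infty}\FDR_\cA\le\alpha$.
\end{theorem}

The growth condition holds when $p=O(n^r)$ for any fixed $r>0$. Hence Theorem~\ref{thm:fdr} contains Theorem~1 of~\cite{WRZ}.

\begin{remark}
Moderate deviation theorems tie the number of moments to the growth of $p$. Step~2 of the proof in~\cite{WRZ} invokes a moment of order $\theta>2+r\varpi$ for a constant $\varpi\ge2$, which is more than the stated $\theta>4$ when $r>1$. The present proof covers every $r$ with three moments.
\end{remark}

\subsection{Analysis of the splits}

Define $\xi_i=(\xi_{ij})_{j\in[p]}$ and $S=(S_j)_{j\in[p]}$ by
\[
\xi_{ij}=\frac{\beta_j}{\sqrt n}\big\{\nu_j(Z_i)\1(i\in\cI_1^j)-\nu_0(Z_i)\1(i\in\cI_0^j)\big\},\qquad S=\sum_{i\in[n]}\xi_i.
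\]
Given $\cB$, the vectors $\xi_i$ are independent and centered, and Assumptions~\ref{a:mom} and~\ref{a:beta} give
\begin{equation}\label{eq:xi}
E(\|\xi_i\|_\infty^k\mid\cB)\le Cn^{-k/2},\qquad k=2,3.
\end{equation}
We compare the null part $S^0=(S_j)_{j\in\cH_0}$ with a vector $N=(N_j)_{j\in\cH_0}$ of \emph{independent} centered Gaussian variables with standard deviations $s_j=\beta_j\sigma_j$.

\begin{lemma}\label{lem:cov}
Under Assumptions~\ref{a:mom} and~\ref{a:beta}, there is an event $\cE\in\cB$ with $\P(\cE)\to1$ on which
\[
\|\cov(S^0\mid\cB)-\cov(N)\|_\infty\le C\big\{\rho_n+\sqrt{(\log p)/n}\big\}.
\]
\end{lemma}

\subsection{Symmetry of the null tail counts}

The counts to be compared are
\[
T_+(t)=\#\{j\in\cH_0:W_j\ge t\},\qquad T_-(t)=\#\{j\in\cH_0:W_j<-t\}.
\]
The inequality in $T_-$ is strict because the infimum in~\eqref{eq:L} need not be attained.

\begin{proposition}\label{prop:sym}
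Under the conditions of Theorem~\ref{thm:fdr},
\[
\Delta:=\sup_{t\in\bR}\left|\frac{q+T_+(t)}{q+T_-(t)}-1\right|=o_p(1).
\]
\end{proposition}

To prove this, we take the logistic function $h(x)=1/(1+e^{-x})$ and a scale $\lambda>0$, and set
\[
F_t(x)=q+\sum_{j\in\cH_0}h\{\lambda(x_j-t)\},\qquad M(t)=EF_t(N).
\]
The derivatives $h'=h(1-h)$, $h''=h'(1-2h)$ and $h'''=h'(1-6h')$ are all at most $h$ in absolute value. Since $F_t$ has no mixed derivatives,
\begin{equation}\label{eq:key}
\|\nabla^kF_t(x)\|_1\le\lambda^kF_t(x),\qquad k=1,2,3.
\end{equation}
This is the central inequality of the proof. Wherever $F_t/M(t)\le2$, the $k$th derivatives of this ratio have total size at most $2\lambda^k$, however large $p_0$ is and however far $t$ lies in the tail.

\section{Concluding Remarks}\label{sec:conc}

The FDR guarantee of MAS follows from one Gaussian comparison applied to a whole tail count. Because Proposition~\ref{prop:sym} holds at all thresholds, the same proof covers the rule with $1$ added to the numerator of~\eqref{eq:L}, which is the version used in the experiments of~\cite{WRZ}.

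Two questions are left aside. Like the original theorem, ours takes the expansion in Assumption~\ref{a:lin} as a hypothesis, and it must be checked separately for a given learning algorithm. We also do not claim that the rate in Assumption~\ref{a:dep} is sharp: one of its two logarithms comes from a union bound over thresholds.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:cov}}

Fix $j\ne\ell$ and $a,b\in\{0,1\}$. Given the folds and the sizes of the halves, $|\cI_{k,a}^j\cap\cI_{k,b}^\ell|$ is hypergeometric with mean $|\cI_k|/4+O(1)$. By Lemma~\ref{lem:classical}(a), it is within $\sqrt{2n\log p}$ of its mean except with probability $2p^{-4}$. Let $\cE$ be the event that this holds for all $j\ne\ell$ and all $a,b,k$, so that $\P(\cE^c)\le8Kp^{-2}$.

On $\cE$, each of the four sets $\cI_a^j\cap\cI_b^\ell$ has $n/4+O(\sqrt{n\log p})$ elements. Hence, uniformly in $j\ne\ell$,
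\[
\cov(S_j,S_\ell\mid\cB)=\frac{\beta_j\beta_\ell}4E(\nu_j\nu_\ell-\nu_j\nu_0-\nu_0\nu_\ell+\nu_0^2)+O\big\{\sqrt{(\log p)/n}\big\}.
\]
The expectation equals $\cov(\nu_j-\nu_0,\nu_\ell-\nu_0)$, whose absolute value is at most $\rho_n$ for null $j,\ell$. On the diagonal, $|\cI_a^j|=n/2+O(1)$ gives $\var(S_j\mid\cB)=s_j^2+O(1/n)$. \qed

\subsection{Proof of Proposition~\ref{prop:sym} and Theorem~\ref{thm:fdr}}

Throughout, $n$ and $p$ are sufficiently large.

\Step{Step 1}(Remainders and smoothing scale).\quad
By~\eqref{eq:xi} and Lemma~\ref{lem:classical}(b), applied given $\cB$, we have $\|S\|_\infty=O_p(\sqrt{\log p})$. Assumption~\ref{a:lin} gives
\begin{equation}\label{eq:W}
W_j=\sqrt n\,\hat\beta_j\psi_j/2+S_j+e_j,\qquad e_j=(\hat\beta_j/\beta_j-1)S_j+\hat\beta_jR_{n,j}/2,
\end{equation}
and with Assumption~\ref{a:beta} we get $\max_j|e_j|=O_p(\kappa_p\sqrt{\log p}+\vartheta_p)$. Choose
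\[
\lambda=\delta^{-1/4}\sqrt{\log p_0},\qquad
\delta=\vartheta_p\sqrt{\log p}+\kappa_p\log p+\rho_n(\log p_0)^2+\sqrt{(\log p)^5/n}.
\]
The hypotheses say that $\delta\to0$, and substitution gives
\begin{equation}\label{eq:lambda}
\lambda\max_j|e_j|=O_p(\delta^{3/4}),\qquad
\lambda^2\big\{\rho_n+\sqrt{(\log p)/n}\big\}+\frac{\lambda^3}{\sqrt n}\le\frac{2\delta^{1/4}}{\log p_0}.
\end{equation}

\Step{Step 2}(Concentration of the smoothed counts).\quad
We claim that, for either sign,
\begin{equation}\label{eq:smooth}
\sup_{t\in\bR}|F_t(\pm S^0)/M(t)-1|=o_p(1).
\end{equation}
Fix $\epsilon\in(0,1)$ and a smooth $g:\bR\to[0,1]$ with $g(v)=0$ for $|v-1|\le\epsilon/2$ and $g(v)=1$ for $|v-1|\ge\epsilon$. For a fixed $t$, let $f=F_t/M(t)$ and $\Psi=g\circ f$. The derivatives of $\Psi$ vanish where $f>2$. Where $f\le2$, the chain rule and~\eqref{eq:key} give
\[\begin{split}
\|\nabla^2\Psi\|_1&\le C_\epsilon\big(\|\nabla f\|_1^2+\|\nabla^2f\|_1\big)\le C_\epsilon\lambda^2,\\
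\|\nabla^3\Psi\|_1&\le C_\epsilon\big(\|\nabla f\|_1^3+\|\nabla f\|_1\|\nabla^2f\|_1+\|\nabla^3f\|_1\big)\le C_\epsilon\lambda^3.
\end{split}\]
Since $F_t(N)-q$ is a sum of independent variables in $[0,1]$, its variance is at most $M(t)$. Chebyshev's inequality yields $E\Psi(N)\le4/\{\epsilon^2M(t)\}$. Now apply Lemma~\ref{lem:interp} to $\pm S^0$ and $N$, given $\cB$. By Lemma~\ref{lem:cov}, \eqref{eq:xi} and~\eqref{eq:lambda}, on $\cE$,
\begin{equation}\label{eq:point}
\P\big\{|F_t(\pm S^0)/M(t)-1|\ge\epsilon\mid\cB\big\}\le E\{\Psi(\pm S^0)\mid\cB\}
\le\frac4{\epsilon^2M(t)}+\frac{C_\epsilon\delta^{1/4}}{\log p_0}.
\end{equation}

The function $M$ decreases continuously from $q+p_0$ at $-\infty$ to $q$ at $+\infty$, and $F_t\equiv M(t)$ at these two endpoints. Take $\infty=t_0>t_1>\cdots>t_m=-\infty$ with $M(t_k)=\min\{(1+\epsilon)^kq,\,q+p_0\}$, so that $m\le C_\epsilon\log p_0$. The bounds~\eqref{eq:point} at $t_1,\ldots,t_{m-1}$ sum to at most $C_\epsilon(1/q+\delta^{1/4})\to0$. As $\P(\cE)\to1$, with probability tending to one the ratio $F_t(\pm S^0)/M(t)$ is within $\epsilon$ of $1$ at every $t_k$. Its numerator and denominator both decrease in $t$, and $M(t_{k+1})\le(1+\epsilon)M(t_k)$. On the same event the ratio therefore lies between $(1-\epsilon)/(1+\epsilon)$ and $(1+\epsilon)^2$ for all $t$. This proves~\eqref{eq:smooth}.

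\Step{Step 3}(Removal of the smoothing).\quad
We first check that $M$ varies little over distances of order $1/\lambda$. Let $\zeta$ be standard normal and $a=\sqrt{2\log p_0}$, so that $E\{\zeta\1(\zeta>a)\}\le1/p_0$. Integrating by parts and then splitting at $\zeta=a$,
\[
0\le-M'(t)=\sum_{j\in\cH_0}s_j^{-1}E\big[\zeta\,h\{\lambda(s_j\zeta-t)\}\big]\le C\{aM(t)+1\}\le C\sqrt{\log p_0}\,M(t).
\]
It follows that
\begin{equation}\label{eq:shift}
\sup_{t\in\bR}|\log M(t\pm2/\lambda)-\log M(t)|\le C\delta^{1/4}\to0.
\end{equation}

Next, whenever $|x-y|\le1$,
\begin{equation}\label{eq:sandwich}
2h(x-2)-h(x)\le\1(y>0)\le\1(y\ge0)\le2h(x+2)-h(x).
\end{equation}
Indeed, the leftmost expression is always below $1$. It is nonpositive when $e^x\le e^2-2$, and in particular when $y\le0$, since then $x\le1$. The last inequality is the first one applied to $(-x,-y)$, because $h(-x)=1-h(x)$.

By~\eqref{eq:W} and~\eqref{eq:lambda}, with probability tending to one $\lambda|W_j-S_j|\le1$ for all $j\in\cH_0$. On this event, sum~\eqref{eq:sandwich} over $j\in\cH_0$ with $x=\lambda(\pm S_j-t)$ and $y=\lambda(\pm W_j-t)$. For all $t$, this gives
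\[
2F_{t+2/\lambda}(\pm S^0)-F_t(\pm S^0)\le q+T_\pm(t)\le2F_{t-2/\lambda}(\pm S^0)-F_t(\pm S^0).
\]
By~\eqref{eq:smooth} and~\eqref{eq:shift}, both bounds equal $\{1+o_p(1)\}M(t)$ uniformly in $t$. Proposition~\ref{prop:sym} follows.

\Step{Step 4}(The false discovery proportion).\quad
Let $t$ approach $L$ through the set in~\eqref{eq:L}. The numerator there is eventually at least $T_-(L)$, and the denominator is at most $1\vee|\cA|$. Hence $T_-(L)\le\alpha(1\vee|\cA|)$.

By~\eqref{eq:W}, $\max_{j\in\cH_0}|W_j|=O_p(\sqrt{\log p})$, while Assumptions~\ref{a:mom}, \ref{a:sig} and~\ref{a:beta} give $\min_{j\in\cH_{1*}}W_j/\sqrt{\log p}\to\infty$ in probability. So, with probability tending to one, every statistic in $\cH_{1*}$ exceeds every null statistic. On this event, either no null is selected and $\FDP_\cA=0$, or $|\cA|\ge q$ and
\[
\FDP_\cA=\frac{T_+(L)}{|\cA|}\le\frac{T_-(L)+\Delta\{q+T_-(L)\}}{|\cA|}\le\alpha+2\Delta.
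\]
Thus $\FDP_\cA\le\alpha+o_p(1)$. Finally, $\FDR_\cA\le\alpha+\epsilon+\P(\FDP_\cA>\alpha+\epsilon)$ for every $\epsilon>0$, which gives $\limsup\FDR_\cA\le\alpha$. \qed

\subsection{Basic lemmas}

The first lemma is the simplest form of the Slepian--Stein interpolation~\cite{Rollin,CCK}.

\begin{lemma}\label{lem:interp}
Let $S=\sum_{i=1}^n\xi_i$ be a sum of independent centered random vectors in $\bR^d$ with finite third moments, and let $N$ be a centered Gaussian vector in $\bR^d$. Let $\Psi:\bR^d\to\bR$ be bounded, with bounded continuous derivatives up to order three, and put $B_k=\sup_x\|\nabla^k\Psi(x)\|_1$. Then
\[
|E\Psi(S)-E\Psi(N)|\le B_2\|\cov(S)-\cov(N)\|_\infty+B_3\sum_{i=1}^nE\|\xi_i\|_\infty^3.
\]
\end{lemma}

\begin{proof}
Take $N$ independent of the $\xi_i$, and write $\langle\cdot,\cdot\rangle$ for the entrywise inner product. For $u\in(0,1)$, let $U=\sqrt u\,S+\sqrt{1-u}\,N$. Differentiation and Gaussian integration by parts give
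\[
2\frac{\mathrm d}{\mathrm du}E\Psi(U)=\sum_{i=1}^nu^{-1/2}E\langle\xi_i,\nabla\Psi(U)\rangle-\langle\cov(N),E\nabla^2\Psi(U)\rangle.
\]
Expand $\nabla\Psi(U)$ to first order about $U_i=U-\sqrt u\,\xi_i$. Since $\xi_i$ is centered and independent of $U_i$, the $i$th summand is within $B_3E\|\xi_i\|_\infty^3/2$ of $\langle\cov(\xi_i),E\nabla^2\Psi(U_i)\rangle$. Replacing $U_i$ by $U$ in the last expression changes it by at most $B_3E\|\xi_i\|_\infty^2\,E\|\xi_i\|_\infty\le B_3E\|\xi_i\|_\infty^3$. As $\sum_i\cov(\xi_i)=\cov(S)$, we obtain
\[
2\Big|\frac{\mathrm d}{\mathrm du}E\Psi(U)\Big|\le B_2\|\cov(S)-\cov(N)\|_\infty+\frac32B_3\sum_{i=1}^nE\|\xi_i\|_\infty^3.
\]
Integrating over $u\in(0,1)$ proves the lemma.
\end{proof}

The second lemma states the two classical inequalities that we quote.

\begin{lemma}\label{lem:classical}
\textup{(a) (Hoeffding~\cite[Theorems~1 and~4]{Hoeffding})} If $H$ is the number of marked items in a uniform sample of size at most $n$, drawn without replacement from a finite population, then $\P(|H-EH|\ge x)\le2\exp(-2x^2/n)$ for all $x>0$.

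\textup{(b) (Nemirovski; see~\cite[Corollary~3.5]{DGVW})} If $\xi_1,\ldots,\xi_n$ are independent centered random vectors in $\bR^d$, then $E\|\sum_i\xi_i\|_\infty^2\le8\log(2d)\sum_iE\|\xi_i\|_\infty^2$.
\end{lemma}

\end{document}
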